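# Asymptotically Optimal Timely Throughput of Lagrange Coded Computing with Load-Dependent Two-State Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Burstable cloud instances are fast only while they hold CPU credits, and computing spends those credits. The two-state Markov model used for coded computing with deadlines leaves out this feedback. We let the transition probabilities of $n$ identical workers depend on their loads. We assume that states persist and are observed after each round, and that heavy loads can raise the expected output but make the good state less likely. A request meets its deadline if at least $\rho n$ Lagrange-coded results arrive in time.

We show that the optimal timely computation throughput converges to a function $R(\rho)$ that falls continuously from $1$ to $0$. Between these extremes it equals $1/(1+\alpha)$, where $\alpha$ is the rotation number of an explicit circle map. The limit is attained, without knowledge of the transition probabilities, by a strategy that gives up some requests on purpose and spaces the others evenly. The error is $O(1/\log n)$ uniformly in $\rho$, and this order is sharp. For almost every choice of the transition probabilities, $R$ is a devil's staircase: at almost every $\rho$ it is rational and locally constant, and the convergence there is exponentially fast.

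## 1 Introduction

Time-sensitive computations often run on cloud machines whose speed changes from one request to the next. Yang, Pedarsani and Avestimehr [23] model each worker as a Markov chain with a good state and a bad state, and ask for the largest fraction of requests that can meet their deadlines. Their Lagrange Estimate-and-Allocate (LEA) strategy stores Lagrange-coded data [24], learns the chains, and maximizes the success probability of the current round. Treating rounds separately is justified because the chains evolve in the same way whatever the master does.

However, [23] attributes the two speeds to the CPU credits of Amazon EC2, and credits are spent by the work that the master assigns. This leads to the question of the present paper: *what is the optimal timely computation throughput when computing uses up the good state?*

We keep the computation model of [23], take identical workers, and let their transition probabilities depend on their loads. The rounds are now coupled, and the reward of a round is all or nothing. The master therefore has to choose which requests to abandon, as well as how to serve the others at the least cost to later rounds.

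Let $\rho$ be the number of results needed per worker. Under assumptions (A1)–(A3) of Section 2.2, our contributions are as follows.

- **Optimal throughput.** We determine the limit $R(\rho)$ of the optimal throughput. It is $1$ up to a demand $\rho_-$ and $0$ from a larger demand $\rho_+$. In between, it is given by a rotation number. A strategy that we call *Lagrange Estimate-and-Pace (LEP)* attains it without knowing the transition probabilities (Theorem 5.1).
- **Rate of convergence.** With $n$ workers, the optimum and LEP are both within $O(1/\ln n)$ of $R(\rho)$. At $\rho_+$ the optimum differs from its limit by exactly this order, and we find the constant (Theorem 5.3).
- **Shape.** For almost every model, $R$ is rational and locally constant at almost every demand (Theorem 6.1). For a basic burst model we give $R$ by a series (Proposition 6.3).

Pacing can matter a great deal. In the example of Section 3, the limiting optimum is $4/5$. Serving every request that can be served yields at most $2/3$ in the fluid model, and the throughput of LEA tends to $0$ exponentially in $n$.

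The proof tracks the shortfall of good workers relative to a fully rested cluster. On a logarithmic scale, a round of rest is a translation by $-1$. Taking the quotient by this translation gives a circle, on which serving a request acts as a monotone map. Its rotation number is a lower bound on the number of rests per served request. Convexity of the one-round allocation problem shows that evenly spaced requests meet this bound.

### 1.1 Related Prior Work

Three lines of work are relevant.

**Coded Computing and Load-Dependent Servers:** The schemes of [14, 23] adapt coded loads to predicted speeds, which they treat as exogenous. Wang et al. [20] describe burstable instances by token buckets. Single servers that deteriorate under load appear in temperature-aware scheduling [4] and in the dynamical queue of Savla and Frazzoli [17], where a threshold release rule is optimal. We know of no earlier characterization of timely computation throughput for load-dependent workers.

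**Restless Bandits and Balanced Schedules:** Our workers are restless arms [21, 22]. For additive rewards, and under suitable conditions, a steady-state linear program gives the optimum within $O(n^{-1/2})$ [11] or within an exponentially small error [7]. Here the steady-state program gives only $\rho_-$, and the worst-case error is logarithmic. The optimality of evenly spaced sequences in other control problems goes back to Hajek [9]; see also [1, 5].

**Circle Maps:** The staircase of contracted rotations was described by Ding and Hemmer [6] and Bugeaud [3]; see [12]. The series in Proposition 6.3 is of their type. Levine [13] obtains a staircase as a large-system limit of chip-firing. Rationality of the rotation number for almost every parameter is known for families with a flat piece [2, 19] and for piecewise affine homeomorphisms with two break points [8], including certain one-parameter slices [25]. Our maps can have a jump or many break points, and they move along a curve dictated by a linear program, so we argue directly for this family. We use the classical distortion and coboundary methods presented in [10]. The idea of exploiting almost-everywhere differentiability of the rotation number appears in Tsujii [18].

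## 2 System Model

### 2.1 Computation Model

A master encodes $X_1,\dots,X_k$ with the Lagrange code and stores distinct encoded chunks at $n$ workers. In round $m$, a polynomial $f_m$ has to be evaluated on the data before a deadline. The master decodes once it has
$$K^*=(k-1)\deg(f)+1$$
results [24]. We write $K^*=\lceil\rho n\rceil$ and call $\rho>0$ the *demand*. The code and this decoding rule are fixed throughout, and we optimize the loads.

Fix integers $0\le \ell_b<\ell_g$. Before the deadline, a worker can perform $\ell_b$ evaluations in the bad state and $\ell_g$ in the good state. Each worker stores at least $\ell_g$ chunks. In round $m$, worker $i$ receives a load $\ell_{m,i}\in\{0,\dots,\ell_g\}$. It returns all its results if it finishes in time, and none otherwise.

### 2.2 Network Model

Let $S_i[m]\in\{g,b\}$ be the state of worker $i$ in round $m$. Given the past and the current loads, the new states are independent. A worker with previous state $s$ and current load $\ell$ is good with probability $p_s(\ell)\in(0,1)$. As in [23], the master knows all previous states when it assigns the loads, but not the current ones. The model of [23] with identical workers is the case in which $p_s(\ell)$ does not depend on $\ell$.

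The expected number of results from a worker is
$$w_s(\ell)=\begin{cases}\ell,&\ell\le \ell_b,\\ \ell\,p_s(\ell),&\ell>\ell_b.\end{cases}$$
Put $W_s=\max_\ell w_s(\ell)$. We make three assumptions.

- **(A1) States persist:** $p_g(\ell)>p_b(\ell)$ for every $\ell$.
- **(A2) Load has a cost:** there is an integer $0\le\ell_0\le\ell_b$ such that, for both states, $p_s(\ell)=p_s(0)$ if $\ell\le\ell_0$ and $p_s(\ell)<p_s(0)$ if $\ell>\ell_0$.
- **(A3) Bursting is useful:** $W_g>\ell_b$.

For fixed $\ell_0,\ell_b,\ell_g$, these conditions define an open set $\mathcal P\subset\mathbb R^{2(\ell_g-\ell_0+1)}$ of models $p$. We assume $p\in\mathcal P$ throughout. By (A1) and (A3), $W:=W_g-W_b>0$.

We also use the notation
$$\lambda=p_g(0)-p_b(0),\qquad \pi=\frac{p_b(0)}{1-\lambda},\qquad L=\ln\frac1\lambda .$$
Thus $\pi$ is the stationary probability that a resting worker is good. Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $p_g(\ell)-p_b(\ell)$, so that $0<\gamma_-\le\lambda\le\gamma_+<1$. Except in Section 6 and Appendix C, positive constants $c,C$ depend only on the model.

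### 2.3 Problem Formulation

A strategy $\eta$ chooses the loads from the observed history, possibly at random. Let $N_m=1$ if at least $\rho n$ results arrive in round $m$, and $N_m=0$ otherwise.

**Definition 2.1 (Timely Computation Throughput).** The throughput of $\eta$ is
$$R_n(\rho,\eta)=\liminf_{M\to\infty}\frac1M\sum_{m=1}^M\mathbb E N_m .$$

**Problem Statement.** Determine $R_n^*(\rho)=\sup_\eta R_n(\rho,\eta)$ for large $n$, where the supremum includes strategies that know $p$. Find a strategy that approaches this value knowing only $n,\rho,\ell_0,\ell_b,\ell_g$.

Our bounds hold for all initial states. The upper bounds also hold with $\limsup$ in Definition 2.1.

## 3 Lagrange Estimate-and-Pace (LEP) Strategy

LEP uses a linear program to decide how to serve a request, and a circle map to decide how often to serve. We describe both for a known model and then add estimation.

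### 3.1 Load Allocation in LEP

If a fraction $x$ of the workers was good in the previous round, we call $z=\pi-x\in[\pi-1,\pi]$ the *deficit*. An *allocation at $z$* is a family $u_{s,\ell}\ge0$ with
$$\sum_\ell u_{g,\ell}=\pi-z,\qquad \sum_\ell u_{b,\ell}=1-\pi+z .$$
Its *output* is $\sum u_{s,\ell}w_s(\ell)$, and its *next deficit* is $\pi-\sum u_{s,\ell}p_s(\ell)$.

*Resting* means giving every worker load $\ell_0$, and it has next deficit $\lambda z$. The least next deficit after *serving* a request is
$$B_\rho(z)=\min\Big\{\pi-\sum u_{s,\ell}p_s(\ell):\ u\text{ is an allocation at }z\text{ with output at least }\rho\Big\}.\tag{1}$$
We call $z$ *$\rho$-feasible* if this program is feasible. This happens exactly when
$$z\le\zeta(\rho):=\frac{\rho_+-\rho}{W},\qquad\text{where }\rho_+=\pi W_g+(1-\pi)W_b .$$
Let $\rho_-$ be the largest output of an allocation, at any $z$, whose next deficit is at most $z$. This is the largest demand that can be met in steady state.

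**Lemma 3.1.**

(a) *On its domain, $B_\rho$ is a maximum of finitely many affine functions with positive slopes.*

(b) *Every allocation at $z$ has next deficit at least $\lambda z$. Moreover $\ell_0<\rho_-<\rho_+$, and there is $c_0>0$ such that $B_\rho(z)\ge\lambda z+c_0$ whenever $\rho\ge\rho_-$ and $z$ is $\rho$-feasible.*

*In the remaining parts, $z$ is $\rho$-feasible, $z'$ is a deficit, and $\sigma>0$.*

(c) *If $\rho\ge\rho_-$ and $0<\varepsilon<\rho$, then $B_{\rho-\varepsilon}(z)\le B_\rho(z)-c_0\varepsilon/\ell_g$.*

(d) *If $z'\le z+\sigma$, then $z'$ is $(\rho-\ell_g\sigma)$-feasible and $B_{\rho-\ell_g\sigma}(z')\le B_\rho(z)+\gamma_+\sigma$.*

(e) *If $z'\le z-\sigma$ and $0<\varepsilon\le\gamma_-W\sigma^2/2$, then $z'$ is $(\rho+\varepsilon)$-feasible and $B_{\rho+\varepsilon}(z')\le B_\rho(z)-\gamma_-\sigma/2$.*

Appendix A contains the proof.

### 3.2 Pacing in LEP

Let $\rho_-<\rho<\rho_+$, and omit $\rho$ from the notation. By the definition of $\rho_-$, we have $B(z)>z$ for every feasible $z$. Since $B\le\pi$, this gives $0<\zeta<\pi$.

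For positive deficits write $z=e^{Ly}$. Resting sends $y$ to $y-1$, and serving sends it to
$$\psi(y)=L^{-1}\ln B(e^{Ly}),$$
where $\psi(y)=+\infty$ if $e^{Ly}>\zeta$. Define
$$\Phi_\rho(y)=\min_{i\in\mathbb Z}\,[\psi(y-i)+i].\tag{2}$$
This is the best effect of one service if the master may take any number of rests first and undo them afterwards. Put
$$\tau=\max\{z\in[0,\zeta]:\lambda B(z)\le B(\lambda z)\}.$$

**Lemma 3.2.** *We have $\tau>0$. With $y_\tau=L^{-1}\ln\tau$, the map $\Phi$ equals $\psi$ on the window $J=(y_\tau-1,y_\tau]$. It satisfies $\Phi(y+1)=\Phi(y)+1$, is strictly increasing and left-continuous, and has at most one jump per period. Also $\inf_y(\Phi(y)-y)>0$.*

*Proof.* The function $\lambda B(z)-B(\lambda z)$ is continuous on $[0,\zeta]$ and negative at $0$. It is nondecreasing, because its derivative $\lambda(B'(z)-B'(\lambda z))$ is nonnegative by convexity. Hence $\tau>0$.

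It follows that $\psi(y)\le\psi(y-1)+1$ for $y\le y_\tau$, and that the reverse inequality holds for $y>y_\tau$. The minimum in (2) is therefore attained when $y-i\in J$. The translation identity and strict monotonicity follow from (2). The remaining claims hold because $\psi$ is continuous and $\psi(y)>y$ on the closure of $J$. ∎

Every nondecreasing map with $\Phi(y+1)=\Phi(y)+1$ has a *rotation number* $\alpha=\lim_j\Phi^j(y)/j$, whether or not it is continuous [15]. We use two standard facts, for integers $j,Q\ge1$ and $P$:
$$|\Phi^j(y)-y-j\alpha|\le1\ \text{ for all }y,\qquad \Phi^Q(y)\le y+P\ \text{ for some }y\ \Longrightarrow\ \alpha\le P/Q .\tag{3}$$

**Definition 3.3.** Let $\alpha(\rho)>0$ be the rotation number of $\Phi_\rho$. Set
$$R(\rho)=\begin{cases}1,&\rho\le\rho_-,\\[2pt] \dfrac1{1+\alpha(\rho)},&\rho_-<\rho<\rho_+,\\[6pt] 0,&\rho\ge\rho_+ .\end{cases}$$

The function $R$ is nonincreasing, since $\Phi_\rho$ increases with $\rho$.

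The *even schedule of rate $r\in(0,1]$* serves in rounds $\lceil j/r\rceil$ for $j\ge1$, and rests in the others. It serves $\lfloor tr\rfloor$ of the first $t$ requests. The schedule of rate $0$ always rests.

**Example.** Take $\ell_b=0$, $\ell_g=1$ and
$$p_g(0)=0.75,\qquad p_b(0)=0.25,\qquad p_g(1)=0.7,\qquad p_b(1)=0.07 .$$
Then $\lambda=\pi=1/2$, $\rho_-=7/22$ and $\rho_+=0.385$. Program (1) uses the previously good workers first. At $\rho=0.322$,
$$B(z)=\max\{0.5z+0.023,\ 2.25z-0.047\},\qquad \zeta=0.1,\qquad \tau\approx0.0531 .$$
Serving exactly when $z\le\tau$ has a periodic orbit, approximately
$$0.0298\to0.0379\to0.0420\to0.0474\to0.0597\xrightarrow{\text{rest}}0.0298 .$$
Thus $\alpha=1/4$ and $R=4/5$. The fifth request is declined although it is feasible. A rule that rests only when $z>\zeta$ resumes at a deficit above $0.05$. Since $B(B(0.05))>0.1$, it serves at most two thirds of the requests.

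### 3.3 Estimation in LEP

LEP has a margin $\varepsilon>0$ and runs in epochs $t=1,2,\dots$. Epoch $t$ consists of one exploration round followed by $t$ paced rounds. It has four phases.

**(1) Exploration Phase:** Each worker receives an independent uniform load from $\{\ell_0,\dots,\ell_g\}$.

**(2) Update Phase:** For $\ell\ge\ell_0$, the master sets $\hat p_s(\ell)$ to the empirical frequency of the good state among all exploration samples with previous state $s$ and load $\ell$. Smaller loads use $\hat p_s(\ell_0)$. If $\hat p$ is undefined or lies outside $\mathcal P$, the master rests for the remainder of the epoch.

**(3) Planning Phase:** Let $\hat R$ be the function of Definition 3.3 for $\hat p$. The master chooses a rate $r_t\ge0$ with
$$\hat R(\rho+2\varepsilon)-2/t\le r_t\le\hat R(\rho+2\varepsilon).$$
By (3), $t$ iterations of the circle map suffice for this. Starting from deficit $0$, it follows the even schedule of rate $r_t$ in the model $\hat p$, with demand $\rho+2\varepsilon$. It records a minimizer $u^{(m)}$ of (1) for each service round $m$. Lemma 4.1 shows that these programs are feasible.

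**(4) Load Assignment Phase:** In service round $m$, each worker with previous state $s$ independently receives load $\ell$ with probability $u^{(m)}_{s,\ell}/\sum_{\ell'}u^{(m)}_{s,\ell'}$. In the other rounds, all workers rest.

## 4 Upper Bound on the Timely Computation Throughput

We first solve the deterministic problem and then compare an arbitrary strategy with it.

### 4.1 The Fluid Pacing Problem

A *schedule* labels each round as a service or a rest. It generates deficits by $z_m=B_\rho(z_{m-1})$ at services and $z_m=\lambda z_{m-1}$ at rests. It is *$\rho$-feasible from $z_0$* if every service starts at a $\rho$-feasible deficit.

Both maps are increasing. By Lemma 3.1(b) and induction, a schedule is therefore feasible as soon as some sequence of allocations, starting at $z_0$, has output at least $\rho$ in all its service rounds.

**Lemma 4.1.**

(a) *There is a constant $C_0$, independent of $\rho$, $z_0$ and $t$, such that every $\rho$-feasible schedule of length $t$ has at most $tR(\rho)+C_0$ services.*

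(b) *Every even schedule of rate $r\le R(\rho)$ is $\rho$-feasible from $0$.*

*Proof.* (a) We may assume $\rho>\rho_-$. Choose $t_0$ with $\lambda^{t_0}\le c_0/2$. Since $z_m\ge-\lambda^m$, the first service after round $t_0$ leaves a deficit of at least $c_0/2$. All later deficits are positive. If $\rho\ge\rho_+$, no further service is possible.

Otherwise, put $y_0=L^{-1}\ln(c_0/2)$, and suppose that $j$ services and $i$ rests follow. The map $\Phi$ is at most $\psi$, is increasing, and commutes with integer translations. The final logarithmic deficit is therefore at least
$$\Phi^j(y_0)-i\ \ge\ y_0+j\alpha-1-i .$$
It is also negative. Hence $t\ge i+j\ge j(1+\alpha)+y_0-1$, and we may take $C_0=t_0+2+|y_0|$.

(b) Suppose $\rho\le\rho_-$. There is a feasible $z^*$ with $B_{\rho_-}(z^*)\le z^*$, and $z^*>0$ by Lemma 3.1(b). Every schedule started at $0$ keeps the deficit at most $z^*$, so it is feasible. The case $r=0$ is trivial.

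In the remaining case put $a=1/r-1\ge\alpha$. We use a hull function, as in Aubry–Mather theory:
$$Y(s)=\sup\{\Phi^j(0)+i:\ j\ge0,\ i\in\mathbb Z,\ j\alpha+i\le s\}.$$
It is finite by (3), it is nondecreasing, and $Y(s+1)=Y(s)+1$. Left-continuity of $\Phi$ gives
$$\Phi(Y(s))\le Y(s+\alpha)\le Y(s+a).\tag{4}$$
Let $s^*=\sup\{s:Y(s)\le y_\tau\}$. Then $Y(s)\in J$ whenever $s^*-1<s<s^*$.

Fix a finite number of services. For sufficiently small $\kappa>0$, all the corresponding numbers
$$s_j=s^*-\kappa+ja-\lceil ja\rceil$$
lie in $(s^*-1,s^*)$. We claim that the deficit before service $j$ is at most $e^{LY(s_j)}$, which is at most $\tau\le\zeta$.

For $j=1$ the deficit is $0$. If the claim holds for $j$, then Lemma 3.2 and (4) bound the deficit after that service by $e^{LY(s_j+a)}$. Service $j$ takes place in round $j+\lceil ja\rceil$, so it is followed by $\lceil(j+1)a\rceil-\lceil ja\rceil$ rests. These reduce the bound to $e^{LY(s_{j+1})}$. ∎

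The next lemma, proved in Appendix B, controls the effect of a small change in demand.

**Lemma 4.2.** *For all $\rho$ and $0<\varepsilon\le1/2$,*
$$0\le R(\rho)-R(\rho+\varepsilon)\le \frac{C}{\ln(1/\varepsilon)} .$$
*Moreover, $R(\rho_+-\varepsilon)=(L+o(1))/\ln(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

### 4.2 Finitely Many Workers

**Theorem 4.3.** *For all $n$ and all $\rho,\varepsilon>0$,*
$$R_n^*(\rho)\le R(\rho-\varepsilon)+Ce^{-cn\varepsilon^2}.$$

*Proof.* Fix a strategy, and let $Z_m$ be the actual deficit after round $m$. The previous states and the loads in round $m$ define an allocation at $Z_{m-1}$. Its next deficit is the conditional mean of $Z_m$. Its output is the conditional mean of the number of results per worker.

Put $\sigma=\varepsilon/(2\ell_g)$ and $\kappa=(1-\gamma_+)\sigma$. Call a round *typical* if both random quantities are within $\kappa$ of their conditional means. By Hoeffding's inequality, a round is atypical with probability at most $4e^{-2n\kappa^2/\ell_g^2}$.

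Consider a maximal run of typical rounds. Form the schedule that serves exactly in its successful rounds. Run this schedule in the fluid model with demand $\rho-\varepsilon$, starting from the actual deficit. We show by induction that it is feasible and that $z_m\le Z_m+\sigma$.

In an unsuccessful round, $Z_m\ge\lambda Z_{m-1}-\kappa$. Hence
$$z_m=\lambda z_{m-1}\le Z_m+\kappa+\lambda\sigma\le Z_m+\sigma .$$

In a successful round, the allocation has output at least $\rho-\kappa$, so $Z_m\ge B_{\rho-\kappa}(Z_{m-1})-\kappa$. Since $\kappa+\ell_g\sigma\le\varepsilon$, Lemma 3.1(d) shows that $z_{m-1}$ is $(\rho-\varepsilon)$-feasible and that
$$z_m\le B_{\rho-\kappa}(Z_{m-1})+\gamma_+\sigma\le Z_m+\sigma .$$

If $A$ of the first $M$ rounds are atypical, there are at most $A+1$ runs. By Lemma 4.1(a), the number of successes is at most $MR(\rho-\varepsilon)+(A+1)C_0+A$. Take expectations, divide by $M$, and let $M\to\infty$. ∎

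## 5 Optimality of LEP

**Theorem 5.1.** *For every $p\in\mathcal P$, all $n\ge2$ and all $\rho,\varepsilon>0$, LEP with margin $\varepsilon$ satisfies*
$$R(\rho+3\varepsilon)-Ce^{-cn\varepsilon^2}\le R_n(\rho,\mathrm{LEP})\le R_n^*(\rho)\le R(\rho-\varepsilon)+Ce^{-cn\varepsilon^2}.\tag{5}$$
*In particular, with $\varepsilon=n^{-1/3}$, both $R_n(\rho,\mathrm{LEP})$ and $R_n^*(\rho)$ are within $C/\ln n$ of $R(\rho)$, uniformly in $\rho$.*

The proof uses a stability estimate. A *load rule* assigns a distribution of loads to each previous state. Let $\beta=\max_{s,\ell}p_s(\ell)-\min_{s,\ell}p_s(\ell)<1$.

**Lemma 5.2.** *Run one worker under a fixed sequence of load rules in two models $p,p'$ with $\|p-p'\|_\infty\le\delta$. Let $x_m,x'_m$ be its probabilities of being good, and let $o_m,o'_m$ be its expected numbers of results. Then*
$$|o_m-o'_m|\le\ell_g\Big(\beta^{m-1}|x_0-x'_0|+\frac{2\delta}{1-\beta}\Big).$$

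*Proof.* In the model $p$, the map $x_{m-1}\mapsto x_m$ is affine, with slope at most $\beta$ in absolute value. Thus $|x_m-x'_m|\le\beta|x_{m-1}-x'_{m-1}|+\delta$. Also $|o_m-o'_m|\le\ell_g(|x_{m-1}-x'_{m-1}|+\delta)$. Iterating the first inequality proves the claim. ∎

*Proof of Theorem 5.1.* All transition probabilities lie in $(0,1)$, so each exploration pair $(s,\ell)$ is sampled infinitely often almost surely. By the strong law of large numbers, $\hat p\to p$. Hence, with probability tending to one as $t\to\infty$, epoch $t$ has
$$\hat p\in\mathcal P\qquad\text{and}\qquad \frac{2\ell_g\|\hat p-p\|_\infty}{1-\beta}\le\frac\varepsilon2 .$$
Consider such an epoch, and condition on the history up to its planning phase.

We first bound the planned rate. By Lemma 4.1(b), the even schedule of rate $R(\rho+3\varepsilon)$ is $(\rho+3\varepsilon)$-feasible in the model $p$. Run its load rules in the model $\hat p$, with the same initial probability of being good. By Lemma 5.2, every service has output at least $\rho+2\varepsilon$. Lemma 4.1(a), applied to $\hat p$ over arbitrarily long horizons, gives $\hat R(\rho+2\varepsilon)\ge R(\rho+3\varepsilon)$. Thus $r_t\ge R(\rho+3\varepsilon)-2/t$.

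We next bound the probability that a planned service fails. The workers evolve independently during the paced rounds. By Lemma 5.2, the expected number of results of each worker in service round $m$ is at least
$$\rho+2\varepsilon-\varepsilon/2-\ell_g\beta^{m-1}.$$
This is at least $\rho+\varepsilon$ once $m$ exceeds a constant independent of $t$. By Hoeffding's inequality, such a round fails with probability at most $e^{-2n\varepsilon^2/\ell_g^2}$.

Exploration rounds, the first few rounds of each epoch, and the last incomplete epoch occupy a vanishing fraction of the time. This proves the lower bound in (5). The upper bound is Theorem 4.3, and the last assertion follows from Lemma 4.2. ∎

The logarithmic rate of convergence cannot be improved for any model.

**Theorem 5.3.** *For every $p\in\mathcal P$ we have $R(\rho_+)=0$, while*
$$R_n^*(\rho_+)=\frac{2\ln(1/\lambda)+o(1)}{\ln n}.$$

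*Proof.* The upper bound follows from Theorem 4.3 with $\varepsilon=n^{-1/2}\ln n$ and the second part of Lemma 4.2.

For the lower bound, fix $A>0$ and an integer $H$, and put $T=\lceil(\ln n)/(2L)\rceil$. Use cycles of $T+H+1$ rounds. After each of the rounds $T+1,\dots,T+H$, check whether at least $n\pi+A\sqrt n$ workers are good. After the first positive check, give each worker a load attaining $W_s$ for one round. Rest in all other rounds.

The attempted service has conditional mean at least $n\rho_++AW\sqrt n$. It therefore fails with probability at most $e^{-2A^2W^2/\ell_g^2}$.

It remains to show that a positive check is likely. Since $\lambda>0$, a monotone coupling lets us assume that all workers begin the cycle in the bad state and rest throughout. The expected number of good workers after round $m\ge T$ is then $n\pi(1-\lambda^m)\ge n\pi-\sqrt n$.

By the multivariate central limit theorem, the $H$ centered counts, divided by $\sqrt n$, converge to $H$ consecutive terms of a stationary Gaussian sequence with covariance $\pi(1-\pi)\lambda^{|i-j|}$. This sequence is ergodic. So the probability that one of these terms exceeds $A+1$ tends to $1$ as $H\to\infty$.

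Taking $A$ and then $H$ large makes the success probability per cycle arbitrarily close to $1$ for large $n$. The cycle length is $(1+o(1))(\ln n)/(2L)$, which proves the bound. ∎

Time-invariant rules that treat workers separately fail on the whole interval $(\rho_-,\rho_+)$.

**Proposition 5.4.** *Suppose that one fixed load rule is applied independently to every worker in every round. For $\rho>\rho_-$, the throughput is at most $e^{-2n(\rho-\rho_-)^2/\ell_g^2}$.*

*Proof.* The workers are independent ergodic chains. Their stationary law defines an allocation whose next deficit equals its current deficit, so its output is at most $\rho_-$. Apply Hoeffding's inequality under the stationary law. ∎

When $\ell_b=0$, $\ell_g=1$ and $K^*\le n$, the success probability of the current round is uniquely maximized by loading every worker. LEA does this as soon as its estimates lie in $(0,1)$. In the example of Section 3.2, its throughput is therefore exponentially small, while that of LEP with $\varepsilon=n^{-1/3}$ tends to $4/5$.

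## 6 Shape of the Optimal Throughput

### 6.1 The Staircase

By Lemma 4.2, $R$ is continuous, so it takes every value in $[0,1]$. For a typical model, all of its decrease takes place on a null set.

**Theorem 6.1.** *For Lebesgue-almost every $p\in\mathcal P$, the function $R$ is rational and locally constant at almost every $\rho$. At each such demand, $R_n^*(\rho)-R(\rho)$ is exponentially small in $n$. The same holds for LEP with a sufficiently small fixed margin.*

The main step is the following lemma, proved in Appendix C. It shows that an irrational rotation number with finite derivative forces strong relations among the slopes of $B_\rho$. From now on $k$ is a running index. We write $P_k/Q_k$ for the convergents of $\alpha$ and $a_k$ for its partial quotients.

**Lemma 6.2.** *Suppose that $\rho_-<\rho<\rho_+$, that $\alpha(\rho)$ is irrational, and that $\alpha'(\rho)$ exists and is finite. Let $\xi_1,\dots,\xi_v$ be the distinct slopes of $B_\rho$. Then $\alpha'(\rho)>0$, and there are numbers*
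$$E_k=\lambda^{P_k}\prod_i\xi_i^{N_{k,i}},\qquad N_{k,i}\in\mathbb Z_{\ge0},$$
*with the following properties.*

(i) *$E_k\to1$.*

(ii) *$E_{k+1}=E_k^{a_{k+1}}E_{k-1}\prod_i\xi_i^{m_{k,i}}$ for integers $|m_{k,i}|\le C_1a_{k+1}$, where $C_1$ is an absolute constant.*

(iii) *For each $M$, we have $E_{k+1}=E_k^{a_{k+1}}E_{k-1}$ for all sufficiently large $k$ with $a_{k+1}\le M$.*

*Proof of Theorem 6.1.* Fix $p\in\mathcal P$ and consider the models $\theta p\in\mathcal P$ with $0<\theta\le1$. Their resting multiplier is $\theta\lambda$. By Appendix A, their slopes are values at $\theta$ of finitely many nonzero rational functions $\xi_1,\dots,\xi_v$. These functions do not depend on $\rho$ and have no pole at $0$.

Let $\mathcal G$ be the multiplicative group generated by these functions and $\theta\lambda$. It is countable. After discarding countably many $\theta$, evaluation at $\theta$ is defined and injective on $\mathcal G$. The numbers $E_k$ of Lemma 6.2 then lift to elements of $\mathcal G$ that satisfy (ii) and (iii). The lift of $E_k$ vanishes at $0$ to order at least $P_k$.

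*Each lift is close to $1$ for few $\theta$.* Let $D$ be the monic polynomial with a simple root at each complex zero or pole of the generators, and let $q=\deg D$. Suppose $E\in\mathcal G$ vanishes at $0$ to order at least $P\ge1$. Then $E'/E=U/D$ for a polynomial $U$ with $\deg U<q$. The residue at $0$ gives $|U(0)|\ge|D'(0)|P$.

The Remez inequality states that $\sup_{[0,1]}|U|\le(4/|S|)^q\sup_S|U|$ for every $S\subset[0,1]$ of positive measure. Thus the subset of $[0,1]$ where $|U|\le\sqrt P$ has measure $O(P^{-1/(2q)})$. The rest of $[0,1]$, with the roots of $D$ removed, consists of $O(q)$ intervals. On each of them, $\ln|E|$ is monotone with derivative at least $c\sqrt P$ in absolute value. Therefore, uniformly in $E$,
$$\big|\{\theta\in[0,1]:1/2\le E(\theta)\le2\}\big|\le CP^{-1/(2q)} .\tag{6}$$

*There are few possible lifts.* Fix $\alpha$, $M$, an index $k_0$ from which the identity in (iii) applies, and the lifts of $E_{k_0-1}$ and $E_{k_0}$. By (ii) and (iii), the number of possible lifts of $E_k$ is at most
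$$\prod_{k_0<j\le k,\ a_j>M}(2C_1a_j+1)^v .\tag{7}$$
The function $\ln a_1$ is integrable for the Gauss measure. By the ergodic theorem, (7) is $e^{(\delta_M+o(1))k}$ for almost every $\alpha$, where $\delta_M\to0$ as $M\to\infty$. Choose $M$ with $\delta_M<(\ln2)/(4q)$.

The numerators $P_k$ grow at least as fast as a constant times $2^{k/2}$. By (6) and (7), the set of $\theta$ at which some possible lift of $E_k$ lies in $[1/2,2]$ has measure tending to zero. Property (i) requires $\theta$ to lie in all but finitely many of these sets, so it holds only on a null set of $\theta$. There are countably many choices of $k_0$ and of the two initial lifts.

*Conclusion.* For almost every $\alpha$, the relations of Lemma 6.2 can thus hold only for a null set of $\theta$. They define a Borel set of pairs $(\alpha,\theta)$, because only finitely many choices are available at each step. By Fubini's theorem, for almost every $\theta$ they can hold only for a null set of $\alpha$.

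Fix such a $\theta$. Let $\mathcal N$ be the set of demands at which $\alpha$ is irrational and has a finite derivative. Then $\alpha(\mathcal N)$ is null, and $\alpha'>0$ on $\mathcal N$. For a monotone function we have $|\alpha(\mathcal N)|\ge\int_{\mathcal N}\alpha'$, so $\mathcal N$ is null. A monotone function is differentiable almost everywhere, so $\alpha$ is rational almost everywhere. Each rational level set is an interval, and these intervals have only countably many endpoints.

This proves the first assertion for almost every model on each ray through the origin. Since $R$ is Borel in $(p,\rho)$, polar coordinates give it for almost every $p\in\mathcal P$. Finally, if $R$ is constant on $[\rho-\varepsilon,\rho+3\varepsilon]$, then (5) gives the exponential bounds. ∎

### 6.2 An Explicit Burst Model

Suppose that $\ell_0=\ell_b$ and that $p_s(\ell)=p'_s$ for all $\ell>\ell_b$. Suppose also that $\ell_gp'_b\le\ell_b$, so that bursting a previously bad worker does not pay. For $\rho>\ell_b$, put
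$$\phi=\frac{\rho-\ell_b}{\ell_gp'_g-\ell_b},\qquad \Delta=p_g(0)-p'_g .$$

**Proposition 6.3.** *In this model, for every $r\in(0,1]$,*
$$R(\rho)\ge r\quad\Longleftrightarrow\quad \phi\Big(1+\Delta\sum_{i\ge1}\lambda^{\lfloor i/r\rfloor-1}\Big)\le\pi .$$

*Proof.* Program (1) gives load $\ell_g$ to a mass $\phi$ of good workers and load $\ell_b$ to all others. Hence $B(z)=\lambda z+\Delta\phi$ and $\zeta=\pi-\phi$. By Lemma 4.1, $R(\rho)\ge r$ exactly when the even schedule of rate $r$ is feasible from $0$.

With $T_j=\lceil j/r\rceil$, the deficit before service $j$ is
$$\Delta\phi\sum_{i=1}^{j-1}\lambda^{T_j-T_{j-i}-1}.$$
We always have $T_j-T_{j-i}\ge\lfloor i/r\rfloor$. For any fixed $m$, equality holds for all $i\le m$ when $T_j-j/r$ is small enough, and this happens for arbitrarily large $j$. The supremum of these deficits is therefore $\Delta\phi\sum_{i\ge1}\lambda^{\lfloor i/r\rfloor-1}$. Comparing it with $\zeta$ proves the claim. ∎

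As an illustration, take $(\ell_g,\ell_b)=(10,3)$ and $(p_g(0),p_b(0))=(0.8,0.2)$, as in the first simulation scenario of [23]. Choose $(p'_g,p'_b)=(0.5,0.1)$; these two values are not measured. Then $\rho_+=4$, and the proposition gives the following values.

| Throughput $r$ | $1$ | $2/3$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|---|
| Largest $\rho$ with $R(\rho)\ge r$ | 3.571 | 3.658 | 3.780 | 3.879 | 3.931 |

## 7 Conclusion

When load affects the workers' states, it can be optimal to decline requests that could have met their deadlines. For identical two-state workers under (A1)–(A3), we identified the limiting optimal throughput through a rotation number and showed that LEP attains it. We also found the sharp uniform rate of convergence, and proved that the limit is a devil's staircase for almost every model.

The argument depends on the fluid state being one-dimensional. It does not cover heterogeneous workers or models with more than two credit levels. We have not determined which models, if any, are exceptions to Theorem 6.1, and we have not fitted the model to cloud measurements.

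## References

[1] E. Altman, B. Gaujal, A. Hordijk. Balanced sequences and optimal routing. *J. ACM* 47 (2000).

[2] C. Boyd. On the structure of the family of Cherry fields on the torus. *Ergodic Theory Dynam. Systems* 5 (1985).

[3] Y. Bugeaud. Dynamique de certaines applications contractantes, linéaires par morceaux, sur [0,1). *C. R. Acad. Sci. Paris* 317 (1993).

[4] M. Chrobak, C. Dürr, M. Hurand, J. Robert. Algorithms for temperature-aware task scheduling in microprocessor systems. *AAIM* (2008).

[5] C. Dance, T. Silander. Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.* 20 (2019).

[6] E. J. Ding, P. C. Hemmer. Exact treatment of mode locking for a piecewise linear map. *J. Stat. Phys.* 46 (1987).

[7] N. Gast, B. Gaujal, C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems* 104 (2023).

[8] S. Ghazouani. Teichmüller dynamics, dilation tori and piecewise affine circle homeomorphisms. arXiv:1803.10129.

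[9] B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10 (1985).

[10] M. Herman. Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49 (1979).

[11] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. arXiv:2306.00196.

[12] M. Laurent, A. Nogueira. Rotation number of interval contracted rotations. arXiv:1704.05130.

[13] L. Levine. Parallel chip-firing on the complete graph: devil's staircase and Poincaré rotation number. arXiv:0811.2800.

[14] K. G. Narra, Z. Lin, M. Kiamari, S. Avestimehr, M. Annavaram. Slack squeeze coded computing for adaptive straggler mitigation. arXiv:1904.07098.

[15] F. Rhodes, C. L. Thompson. Rotation numbers for monotone functions on the circle. *J. London Math. Soc.* 34 (1986).

[16] S. Saks. *Theory of the Integral*, 2nd ed. (1937), Chapter IV.

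[17] K. Savla, E. Frazzoli. A dynamical queue approach to intelligent task management for human operators. *Proc. IEEE* 100 (2012).

[18] M. Tsujii. Rotation number and one-parameter families of circle diffeomorphisms. *Ergodic Theory Dynam. Systems* 12 (1992).

[19] J. J. P. Veerman. Irrational rotation numbers. *Nonlinearity* 2 (1989).

[20] C. Wang, B. Urgaonkar, N. Nasiriani, G. Kesidis. Using burstable instances in the public cloud: why, when and how? *Proc. ACM Meas. Anal. Comput. Syst.* 1 (2017).

[21] R. Weber, G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27 (1990).

[22] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A (1988).

[23] C.-S. Yang, R. Pedarsani, A. S. Avestimehr. Timely-throughput optimal coded computing over cloud networks. arXiv:1904.05522.

[24] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, A. S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. *AISTATS* (2019).

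[25] Exact mode-locking intervals in a piecewise-linear circle homeomorphisms. arXiv:2612.47837.

## Appendix

## A Proof of Lemma 3.1

(a) Put $H_s(\nu)=\max_\ell\,(p_s(\ell)+\nu w_s(\ell))$. For feasible $z$, linear programming duality gives
$$\pi-B_\rho(z)=\min_{\nu\ge0}\big[(\pi-z)H_g(\nu)+(1-\pi+z)H_b(\nu)-\nu\rho\big].$$
The minimum is attained at $0$ or at a corner of $H_g$ or $H_b$. Thus $B_\rho$ is a maximum of finitely many affine functions, with slopes $H_g(\nu)-H_b(\nu)$. These are positive by (A1).

For Section 6, we record how the slopes change when $p$ is replaced by $\theta p$. Each $w_s(\ell)$ is affine in $\theta$, and each corner has the form
$$\nu(\theta)=\frac{\theta\,(p_s(\ell)-p_s(\ell'))}{w_s(\ell';\theta)-w_s(\ell;\theta)},$$
with a denominator that is not identically zero. This function has no pole at $0$. Each slope is therefore a value of one of the finitely many functions
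$$\theta\,(p_g(\ell_1)-p_b(\ell_2))+\nu(\theta)\,(w_g(\ell_1;\theta)-w_b(\ell_2;\theta)),$$
where $\nu\equiv0$ is also allowed. These are rational, do not depend on $\rho$, and have no pole at $0$.

(b) The next deficit equals $\lambda z+\sum u_{s,\ell}(p_s(0)-p_s(\ell))$, which is at least $\lambda z$. An allocation with output at least $\rho$ puts mass at least $(\rho-\ell_0)/\ell_g$ on loads above $\ell_0$. By (A2),
$$B_\rho(z)\ge\lambda z+c\,(\rho-\ell_0).$$

At $z=\pi/2$, give a load attaining $W_g$ to a small mass of good workers, and load $\ell_0$ to the others. The output exceeds $\ell_0$ and the deficit decreases. Hence $\rho_->\ell_0$, and we take $c_0=c\,(\rho_--\ell_0)$.

If $\rho\ge\rho_+$, then $\rho>\ell_0$ and every feasible $z$ is nonpositive, so $B_\rho(z)>\lambda z\ge z$. Hence $\rho_-<\rho_+$.

(c) Mix a minimizer of (1) with the all-zero load, giving the latter weight $\varepsilon/\rho$. The output is at least $\rho-\varepsilon$. The next deficit decreases by $(\varepsilon/\rho)(B_\rho(z)-\lambda z)$, which is at least $c_0\varepsilon/\ell_g$.

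(d) By monotonicity we may assume $z'\ge z$. In a minimizer at $z$, relabel a mass $z'-z$ of good workers as bad and keep their loads. The output decreases by at most $\ell_g\sigma$. The next deficit increases by at most $\gamma_+\sigma$.

(e) We may assume $z'=z-\sigma$. In a minimizer at $z$, relabel a mass $\sigma$ of bad workers as good. The output does not decrease, and the next deficit decreases by at least $\gamma_-\sigma$.

An allocation of maximum output at $z'$ has output at least $\rho+W\sigma$. Mix it in with weight $\varepsilon/(W\sigma)\le\gamma_-\sigma/2$. The resulting output is at least $\rho+\varepsilon$. Any two deficits differ by at most $1$, so the mixing raises the next deficit by at most $\gamma_-\sigma/2$. ∎

## B Proof of Lemma 4.2

It suffices to consider small $\varepsilon$. Put $\sigma_m=(1-\pi)(\gamma_-/2)^m$, and let $t$ be the largest integer with $\varepsilon\le\gamma_-W\sigma_t^2/2$. Then $t\ge c\ln(1/\varepsilon)$.

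Let $z_m$ be the trajectory from $0$ of the even schedule of rate $R(\rho)$ at demand $\rho$. Run the same schedule at demand $\rho+\varepsilon$, starting from $z'_0=\pi-1$. Use Lemma 3.1(e) at services and $\lambda\ge\gamma_-$ at rests. By induction, the schedule is feasible for $t$ rounds, with $z'_m\le z_m-\sigma_m$. Lemma 4.1(a) gives
$$\lfloor tR(\rho)\rfloor\le tR(\rho+\varepsilon)+C_0,$$
which proves the first assertion.

At $\rho=\rho_+-\varepsilon$ we have $\zeta=\varepsilon/W$. Every positive feasible $z$ satisfies $B(z)/z\ge c_0/\zeta$. Every $y$ has an integer translate with $e^{Ly}\in(\lambda\zeta,\zeta]$, and there $B(z)/z\le1/(\lambda\zeta)$. By (2),
$$\Phi(y)-y=L^{-1}\ln(1/\varepsilon)+O(1)$$
uniformly in $y$. The same estimate holds for $\alpha$, which proves the second assertion. ∎

## C Proof of Lemma 6.2

Write $\Phi=\Phi_\rho$ and $d_k=|Q_k\alpha-P_k|$. We use the following facts about continued fractions:

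- $1/(2Q_{k+1})<d_k<1/Q_{k+1}$;
- $P_k/Q_k<\alpha$ for even $k$;
- for $0<j<Q_k$, the distance from $j\alpha$ to $\mathbb Z$ exceeds $d_k$.

By Lemma 3.1(c) and $B\le1$, there is $c_1>0$ such that, for small $\varepsilon>0$,
$$\Phi_{\rho-\varepsilon}\le\Phi-c_1\varepsilon .\tag{8}$$

For $y\in J$ put $\xi(y)=B'(e^{Ly})$, and extend $\xi$ periodically. Here and below we use left derivatives at corners. Then
$$\ln\Phi'(y)=\ln\xi(y)-L(\Phi(y)-y),\tag{9}$$
so $\ln\Phi'$ has finite total variation $V$ on the circle $\mathbb R/\mathbb Z$.

Define $h(y)=\limsup_j(\Phi^j(y)-j\alpha)$. This function is nondecreasing, with $h(y+1)=h(y)+1$ and $h\circ\Phi=h+\alpha$. Its range is dense because $\alpha$ is irrational, so it is continuous. Let $\mu=dh$ on the circle. Outside a $\mu$-null set, $h$ identifies $(\Phi,\mu)$ with rotation by $\alpha$ and Lebesgue measure.

The points $h(y)+j\alpha$, for $0\le j<Q_k$, lie within $1/Q_k$ of $Q_k$ equally spaced points. Hence, for every $y$ and every arc $A$,
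$$\#\{0\le j<Q_k:\Phi^j(y)\in A\}=Q_k\,\mu(A)+O(1),\tag{10}$$
with an absolute constant.

**Step 1: $\Phi$ is continuous.** Suppose that $\Phi$ jumps over an open arc $\Gamma$. Since $\Phi$ is injective on the circle, the forward images of $\Gamma$ are disjoint. Thus $\sum_j\int_\Gamma(\Phi^j)'\le1$, and $\inf(\Phi^j)'\to0$.

By (10) and summation by parts, the oscillation of $\ln(\Phi^{Q_k})'$ is $O(V)$; this is the Denjoy–Koksma estimate. So $\sup(\Phi^{Q_k})'\le1/2$ for some $k$. It follows that $(\Phi^j)'\le Ce^{-cj}$ for all $j$.

Take $k$ large and even, and put $j=Q_{k+1}$. The map $\Phi^j$ has at most $j$ discontinuities on the circle, so it is continuous on an interval of $\mu$-measure at least $1/j$. The image $A$ of this interval satisfies
$$\mu(A)\ge1/j>d_k,\qquad |A|\le Ce^{-cj}.$$
Choose $y\in A$ such that $h(y)$ and $h(y)+d_k$ are both interior to $h(A)$. Then $\Phi^{Q_k}(y)-P_k\in A$.

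With $\varepsilon=Ce^{-cj}/c_1$, inequality (8) gives $\Phi_{\rho-\varepsilon}^{Q_k}(y)\le y+P_k$. By (3),
$$\alpha(\rho)-\alpha(\rho-\varepsilon)\ge d_k/Q_k\ge1/(2j^2).$$
Since $\varepsilon$ is exponentially small in $j$, this contradicts the finiteness of $\alpha'(\rho)$. Hence $\Phi$ is a bi-Lipschitz homeomorphism.

**Step 2: $h$ is absolutely continuous and $\alpha'(\rho)>0$.** Take $k$ large and even, and write $Q=Q_k$, $P=P_k$ and $G=\Phi^Q-P$. For a point $y$, set
$$I=I(y)=[y,G(y)],\qquad I_j=\Phi^j(I)=I(\Phi^jy),\qquad S(y)=\sum_{j=1}^Q\frac1{|I_j|}.$$
Each $h(I_j)$ has length $d_k$, so any $Q$ consecutive intervals $I_j$ are disjoint on the circle. Consequently,
$$S(y)\ge Q^2,\qquad \sup_I(\Phi^j)'\le e^V\frac{|I_j|}{|I|}\quad(1\le j\le Q).$$

Put $\varepsilon=2e^V/(c_1S(y))$ and $x_j=\Phi^{-j}\big(\Phi_{\rho-\varepsilon}^j(G(y))\big)$. By (8),
$$\Phi^j(x_{j-1})-\Phi^j(x_j)\ge c_1\varepsilon,$$
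so the $x_j$ decrease from $x_0=G(y)$. If $x_Q\ge y$, they all lie in $I$, and then
$$|I|\ge\sum_{j=1}^Q(x_{j-1}-x_j)\ge c_1\varepsilon e^{-V}|I|\,S(y)=2|I| .$$
This is impossible. Thus $x_Q<y$, which means $\Phi^Q_{\rho-\varepsilon}(G(y))<G(y)+P$. By (3),
$$\frac{\alpha(\rho)-\alpha(\rho-\varepsilon)}{\varepsilon}\ge\frac{c_1}{2e^V}\cdot\frac1Q\sum_{j=1}^Q\frac{d_k}{|I(\Phi^jy)|}.$$
As $k\to\infty$, we have $\varepsilon\to0$ uniformly in $y$. Integrating against the invariant measure $\mu$ gives
$$\alpha'(\rho)+o(1)\ge\frac{c_1}{2e^V}\int\frac{h(G(y))-h(y)}{G(y)-y}\,d\mu(y).$$

We have $G(y)\to y$ unless $y$ lies in an interval on which $h$ is constant, and hence for $\mu$-almost every $y$. By the theorem of de la Vallée Poussin [16], a continuous monotone function has a derivative in $(0,\infty]$ almost everywhere for its Stieltjes measure. This derivative is infinite almost everywhere for the singular part of the measure. Fatou's lemma now yields
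$$0<\int h'\,d\mu\le\frac{2e^V}{c_1}\,\alpha'(\rho)<\infty .$$
So $\mu$ has no singular part, and $\alpha'(\rho)>0$.

**Step 3: the relations.** Differentiating $h\circ\Phi=h+\alpha$ gives $h'(\Phi(y))\,\Phi'(y)=h'(y)$ almost everywhere. The periodic function $\chi(y)=\ln h'(y)-L(y-h(y))$ is finite $\mu$-almost everywhere. By (9),
$$\ln\xi-L\alpha=\chi-\chi\circ\Phi .$$
Under $h$, the map $\Phi^{Q_k}$ becomes a rotation by $\pm d_k$, and $d_k\to0$. Hence $\chi-\chi\circ\Phi^{Q_k}\to0$ in measure. Summing the last identity along an orbit shows that
$$F_k(y):=\lambda^{P_k}\prod_{j=0}^{Q_k-1}\xi(\Phi^jy)\longrightarrow1\quad\text{in }\mu\text{-measure}.$$

Each set $\{\xi=\xi_i\}$ is an arc, possibly empty. By (10), the exponent of $\xi_i$ in $F_k(y)$ is $Q_k\,\mu\{\xi=\xi_i\}+O(1)$. The ratios $F_k(y)/F_k(y')$ therefore lie in a finite set independent of $k$. So some fixed neighborhood of $1$ contains at most one value of each $F_k$. We can thus choose a value $E_k$ of $F_k$ such that
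$$E_k\to1,\qquad \mu\{F_k=E_k\}\to1 .$$
This proves (i).

Let $N_{k,i}$ be the exponents at a point where $F_k=E_k$. Both $P_k$ and $Q_k$ satisfy the continued fraction recursion, so (10) gives
$$N_{k+1,i}-a_{k+1}N_{k,i}-N_{k-1,i}=O(a_{k+1})$$
with an absolute constant. This proves (ii).

Finally,
$$F_{k+1}(y)=F_{k-1}\big(\Phi^{a_{k+1}Q_k}(y)\big)\prod_{j=0}^{a_{k+1}-1}F_k\big(\Phi^{jQ_k}(y)\big).$$
If $a_{k+1}\le M$, this identity involves at most $M+2$ terms. For large $k$, invariance of $\mu$ and a union bound give a point $y$ at which every term takes its chosen value. This proves (iii). ∎
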